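# FINITE LENGTH OF BOUNDED LAGRANGIAN-PENALIZATION SEQUENCES FOR NONCONVEX SUBANALYTIC PROBLEMS WITHOUT QUALIFICATION CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ be proper and lower-semicontinuous, and let $P:\mathbf R^n\to[0,+\infty)$ be continuous. Suppose both are globally subanalytic on balls, for instance semialgebraic or real-analytic. To minimize $f$ on $\{P=0\}$, we alternate a descent step on $f+\nu P$ with the update $\nu_{k+1}=\nu_k+\gamma P(x^k)+\kappa|x^k-x^{k-1}|$ of one scalar multiplier. The descent step must satisfy the usual sufficient decrease and relative error conditions. We prove that, for $\gamma,\kappa>0$, the sequence $(x^k)$ has finite length whenever $(x^k)$ and $(f(x^k))$ are bounded. No convexity or qualification condition is assumed, and the multiplier may tend to infinity. For $\kappa=0$, the rule of Frankel and Peypouquet, the same holds if the multiplier reaches a certain threshold. An example shows that the conclusion fails for general nondecreasing multipliers. We apply the result to a predictor-corrector proximal method, to nonlinear programming on a compact convex set, and to a splitting method for two nonsmooth nonconvex functions.

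*Key words and phrases.* Nonconvex optimization, Lagrangian, penalization, proximal methods, subanalytic functions.

## Introduction

Given a proper lower-semicontinuous function $f:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ and a continuous *penalization function* $P:\mathbf R^n\to[0,+\infty)$, we study the problem

$$(\mathcal P)\qquad \min\{f(x)\ :\ P(x)=0\},$$

whose Lagrangian is $L(x,\nu)=f(x)+\nu P(x)$. Two instances will serve as applications.

**1. Nonlinear programming.** To minimize a smooth function $h$ over $x\in Q$ subject to $A(x)\in\mathcal C$, take $f=h+\delta_Q$ and $P(x)=d_{\mathcal C}(A(x))$. Here $\delta_Q$ is the indicator function of $Q$ and $d_{\mathcal C}$ is the distance to $\mathcal C$. □

**2. Splitting.** To minimize $\varphi(x)+\chi(Ax)$ with $A$ linear, take $f(x,y)=\varphi(x)+\chi(y)$ and $P(x,y)=\frac12|Ax-y|^2$. □

Building on [10], Frankel and Peypouquet [14] treat the penalization parameter as a Lagrange multiplier, which grows at each iteration in proportion to the constraint violation. A similar update occurs in dual methods for sharp Lagrangians [15]. The convergence theorem of [14] requires convex data and the existence of a saddle point. We ask whether this update can make the iterates converge when both hypotheses are dropped. Two lines of work bear on the question.

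**1. Penalization and duality.** For convex problems, penalization schemes converge under summability or growth conditions [4, 8], and the augmented Lagrangian method has been analyzed without qualification conditions in [1]. For nonconvex problems with a possibly unbounded parameter, one has complexity bounds [9] and descriptions of the cluster points [18]. Recent results on splitting without smoothness or weak convexity also concern cluster points [2], and the whole sequence can fail to converge for variable-smoothing methods [20]. □

**2. Łojasiewicz inequalities.** Descent methods for a fixed subanalytic function produce sequences of finite length, under the conditions of [3]. The results closest to ours extend this to constrained problems. Bolte and Pauwels [6] treat exact penalty methods under a qualification condition, and Bolte, Sabach and Teboulle [7] treat Lagrangian methods under a uniform regularity condition. In both cases the penalization parameter is eventually constant, so that one Łojasiewicz inequality suffices. The splitting analysis of [17] requires a smooth term and a surjective linear map. □

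Without qualification conditions the multiplier may diverge. The function being minimized then changes forever, and each change can undo part of the previous descent. Proposition 8 shows that the iterates may indeed turn indefinitely around a circle. Our main result, Theorem 1, excludes such behavior for the update

$$\nu_{k+1}=\nu_k+\gamma P(x^k)+\kappa|x^k-x^{k-1}|,\qquad\gamma>0,\ \kappa\ge0. \tag{1}$$

For subanalytic data, and descent steps as in [3] with bounded iterates and objective values, the length traveled after the multiplier reaches a threshold is finite. If $\kappa>0$, the total length is finite for every initial multiplier. To our knowledge, convergence of the whole primal sequence was not known for a nonconvex Lagrangian method in this generality.

The proof uses the fact that $P=\partial L/\partial\nu$. Two almost critical points on the same level of $L(\cdot,\nu)$ turn out to have almost the same value of $P$, so the multiplier moves at almost the same speed at both. This allows us to build a Lyapunov function of two variables, the multiplier and the level. The idea of integrating the inverse of the least slope over the levels is due to Kurdyka [16]; see [12] for a version with moving sets.

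Our setting is finite-dimensional and has a single scalar multiplier, whereas [14] works in Hilbert spaces with several multipliers. Remark 9 shows that the latter restriction cannot simply be removed. When $\kappa=0$ and the multiplier stays below the threshold, we do not prove convergence of the whole sequence.

Section 1 contains the geometric tools and the assumptions on the algorithm. The main theorem is proved in Section 2. Section 3 treats the predictor-corrector proximal method and gives the counterexamples. Sections 4 and 5 deal with the two instances above.

## 1. Preliminaries

We write $|\cdot|$ for the Euclidean norm, and $\partial$ and $\partial^\infty$ for the limiting and horizon subdifferentials [19]. Set

$$m(x,\nu)=\operatorname{dist}\big(0,\partial_xL(x,\nu)\big)\in[0,+\infty].$$

*Subanalytic* will always mean globally subanalytic, that is, definable in the o-minimal structure $\mathbf R_{\rm an}$. *Definable* will refer to the larger o-minimal structure $\mathbf R_{\rm an,exp}$. A function is *tame* if its restriction to each closed ball is subanalytic. Semialgebraic functions and real-analytic functions on $\mathbf R^n$ are tame. An *arc* is a definable map on an interval, and a dot denotes differentiation along it.

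The subanalytic and definable classes are both stable under first-order definitions, in particular under infima, derivatives and subdifferentials. We use the following facts; see [13] for the first two.

**(T1)** A definable function of one variable is $C^1$ and monotone on each interval of a finite partition, up to finitely many points. Hence the derivative of a bounded arc is integrable. For a uniformly bounded definable family of maps $\zeta$ on subsets of $\mathbf R$, the integrals $\int|\dot\zeta|$ are uniformly bounded. A subanalytic function on a half-line is eventually zero or equivalent to $ct^q$ at $+\infty$, with $q$ rational. So, if it is integrable near $+\infty$, its modulus is eventually at most $t^{-1-\alpha}$ for some rational $\alpha>0$.

**(T2)** In each of the two classes, a family of nonempty sets has a selection in the same class. Moreover, given finitely many definable sets and functions in the plane, some half-plane $\{\nu>\nu_0\}$ is divided by $C^1$ definable graphs $c_1(\nu)<\dots<c_N(\nu)$ into open *bands* with two properties. Within the half-plane, each set is a union of bands and graphs. Each function is $C^1$ on every band and along every graph.

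**(T3)** If $\psi\ge0$ is subanalytic and $\Phi(\nu,r)=\int_{-\infty}^r\psi(\nu,\rho)\,d\rho$ is finite everywhere, then $\Phi$ is definable. This follows from the theorem of [11] that the volume of the fibers of a subanalytic set, where finite, is a polynomial in subanalytic functions and their logarithms.

**(T4)** The domain of a lower-semicontinuous definable function $H$ has a finite partition into definable $C^1$ manifolds on which $H$ is $C^1$, such that the tangential component of every element of $\partial H$ is the gradient of $H$ along the manifold [5].

We now describe the algorithms. Let $(x^k)_{k\ge0}$ be a sequence in $\mathbf R^n$ and $(\nu_k)_{k\ge1}$ a sequence of positive numbers. Put

$$s_k=|x^k-x^{k-1}|,\qquad S_k=(s_k^2+s_{k+1}^2)^{1/2},\qquad \Delta_k=\nu_{k+1}-\nu_k.$$

Given $a,b,c>0$ and $e\in\{0,1\}$, we consider the following conditions for $k\ge1$:

$$(\mathbf{H1})\qquad L(x^k,\nu_k)+a\,\nu_k^e\,s_k^2\le L(x^{k-1},\nu_k),$$

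$$(\mathbf{H2})\qquad m(x^k,\nu_k)\le b\,\nu_k^e\,s_k,$$

$$(\mathbf{H3})\qquad 0\le\Delta_k\le c\,(P(x^k)+S_k)\quad\text{and}\quad P(x^k)\le c\,(\Delta_k+S_k).$$

The first two are the sufficient decrease and relative error conditions of [3]. The case $e=0$ corresponds to constant step sizes. The case $e=1$ corresponds to step sizes of order $1/\nu_k$, which arise when $P$ is linearized. Rule (1) satisfies (H3) with $c=\max\{\gamma,1/\gamma,\kappa\}$.

## 2. Convergence with finite length

This section is devoted to our main result.

**Theorem 1.** *Let $f$ be proper, lower-semicontinuous and tame, and let $P\ge0$ be continuous and tame. Given $R,a,b,c>0$ and $e\in\{0,1\}$, there exist finite constants $\nu_*$ and $\Lambda$ such that*

$$\sum_{k\,:\,\nu_k\ge\nu_*}|x^k-x^{k-1}|\le\Lambda$$

*for every sequence satisfying* (H1)–(H3) *with $|x^k|\le R$ and $f(x^k)\le R$ for all $k$. In particular, such a sequence $(x^k)$ has finite length, and so converges, in each of the following cases:*

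(i) *$\nu_k\ge\nu_*$ for some $k$, as happens when $(\nu_k)$ is unbounded;*

(ii) *the multiplier follows* (1) *with $\kappa>0$.*

We begin with a device for turning estimates along arcs into uniform estimates.

**Lemma 2.** *Let $E$ be a definable set, and let $\nu:E\to\mathbf R$ and $\omega:E\to[0,+\infty)$ be definable. Call a section any arc $z(t)\in E$, defined for large $t$, with $\nu(z(t))=t$. Suppose that $\omega$ is integrable near $+\infty$ along every section. Then there is a continuous integrable function $v\ge0$ on a half-line $[\nu_0,+\infty)$ such that $\omega\le v(\nu)$ wherever $\nu\ge\nu_0$. If $E,\nu,\omega$ are subanalytic, one can take $v(t)=t^{-1-\alpha}$ for any sufficiently small $\alpha>0$.*

*Proof.* The fibers $\{\nu=t\}$ are either empty for all large $t$, and there is nothing to prove, or nonempty for all large $t$. Let $v(t)\in[0,+\infty]$ be the supremum of $\omega$ on the fiber. By (T2), some section satisfies $\omega(z(t))\ge\min\{1,v(t)/2\}$. The left-hand side is integrable and eventually monotone, so it tends to $0$. Hence $v(t)\le2\omega(z(t))$ for large $t$, and we conclude by (T1). ■

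By a *contact family* we mean a subanalytic set $Z$, with real subanalytic functions $\nu,r,p$ and $g>0$, for which there is a bounded subanalytic map $\zeta:Z\to\mathbf R^d$ satisfying

$$|\dot r-p\,\dot\nu|\le g\,|\dot\zeta| \tag{2}$$

along every arc in $Z$, except at finitely many points. One may think of $r$ as the value of the Lagrangian, of $p$ as its derivative in $\nu$, and of $g$ as a bound on its slope in $x$.

**Lemma 3.** *Given a contact family, let $u(\nu)=\nu^{-1-\alpha}$ with $\alpha>0$ sufficiently small. If $z,z'\in Z$ have the same values $(\nu,r)$ and $\nu$ is large enough, then*

$$|p(z)-p(z')|\le u(\nu)\,\big(g(z)+g(z')\big). \tag{3}$$

*Proof.* Let $E$ be the set of pairs with the same values $(\nu,r)$. Along a section $(z(t),z'(t))$, inequality (2) gives

$$|p(z)-p(z')|\le|p(z)-\dot r|+|\dot r-p(z')|\le g(z)\Big|\frac{d}{dt}\zeta(z)\Big|+g(z')\Big|\frac d{dt}\zeta(z')\Big|.$$

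Both derivatives are integrable by (T1). Apply Lemma 2 to $\omega=|p(z)-p(z')|/(g(z)+g(z'))$. ■

Let $D$ be the image of $Z$ under $(\nu,r)$. For $(\nu,r)\in D$, let $\underline g(\nu,r)$ be the infimum of $g$ over the points of $Z$ with these values.

**Proposition 4.** *Consider a contact family satisfying* (3) *for large $\nu$, with $u(\nu)=\nu^{-1-\alpha}$ and $\alpha>0$. There exist $\nu_0$ and a bounded continuous function $\Psi:[\nu_0,+\infty)\times\mathbf R\to\mathbf R$, nondecreasing in its second variable, with the following property. Take any arc in $Z$ along which $\nu$ is nondecreasing and at least $\nu_0$. For all but finitely many $t$, there is a number $G>0$ with $\underline g(\nu,r)\le G\le g$ such that*

$$\frac d{dt}\Psi(\nu,r)\le\frac{\dot r-p\,\dot\nu+u\,g\,\dot\nu}{G}. \tag{4}$$

*Proof.* For $(\nu,r)\in D$ and $\varepsilon>0$, select definably a point $z(\nu,r,\varepsilon)\in Z$ over $(\nu,r)$ with $g\le\underline g+\varepsilon$. Applying (2) with $\nu$ and $\varepsilon$ fixed gives $1\le(\underline g+\varepsilon)|\partial_r\zeta(z)|$ for all but finitely many $r$. By (T1) and monotone convergence as $\varepsilon\to0$, there is a constant $C$, independent of $\nu$, such that

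$$\int_{\{r\,:\,(\nu,r)\in D\}}\frac{dr}{\underline g(\nu,r)}\le C.$$

In particular, the set where $\underline g=0$ has empty interior.

Let $D_+=\{\underline g>0\}$. Put $\psi=1/\underline g$ on $D_+$ and $\psi=0$ elsewhere, and define

$$\Phi(\nu,r)=\int_{-\infty}^r\psi(\nu,\rho)\,d\rho.$$

This function is bounded, and it is continuous and nondecreasing in $r$. It is definable by (T3). Apply (T2) to $D$, $D_+$, $\psi$ and $\Phi$. Each band is then contained in $D_+$ or disjoint from $D$, and $\partial_r\Phi=\psi$ on it.

The function $\Phi$ is also continuous at every point $(\bar\nu,\bar r)$ of a graph. Indeed, near that point it lies between $\Phi(\nu,\bar r-\varepsilon)$ and $\Phi(\nu,\bar r+\varepsilon)$. For small $\varepsilon>0$ these two functions are continuous at $\bar\nu$, and their values there tend to $\Phi(\bar\nu,\bar r)$ as $\varepsilon\to0$.

An arc in $Z$ splits into finitely many pieces, each lying over a band contained in $D_+$ or over a graph. We treat the two cases in turn, for $\nu$ large.

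*Bands.* Select definably $z^*(\nu,r)\in Z$ over each point of $D_+$, with $g(z^*)\le2\underline g$, and write $p^*=p(z^*)$. Along a section $t\mapsto(t,r(t))$ of a band, (2) yields

$$|\partial_\nu\Phi+p^*\psi|\le\Big|\frac d{dt}\Phi\Big|+\psi\,|\dot r-p^*|\le\Big|\frac d{dt}\Phi\Big|+2\Big|\frac d{dt}\zeta(z^*)\Big|.$$

The right-hand side is integrable by (T1). Lemma 2 provides an integrable function $v_1$ with $|\partial_\nu\Phi+p^*\psi|\le v_1(\nu)$ on all these bands. For an arc of $Z$ lying over one of them, with $\dot\nu\ge0$, we obtain from (3)

$$\frac d{dt}\Phi=(\partial_\nu\Phi+p^*\psi)\dot\nu+\psi\,(p-p^*)\dot\nu+\psi\,(\dot r-p\dot\nu)\le(v_1+2u)\dot\nu+\frac{\dot r-p\dot\nu+ug\dot\nu}{\underline g}.$$

*Graphs.* By (T1), the derivatives of the functions $\Phi(\nu,c_i(\nu))$ are bounded in modulus by an integrable function $v_2$. Along a section of $\{z\in Z:r=c_i(\nu)\}$ we have $|c_i'-p|/g\le|\dot\zeta|$. So Lemma 2 gives $|c_i'-p|\le v_3(\nu)\,g$ on these sets, with $v_3$ integrable. For an arc lying over a graph we have $\dot r=c_i'\dot\nu$, and therefore

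$$\frac d{dt}\Phi\le v_2\dot\nu\le(v_2+v_3)\dot\nu+\frac{\dot r-p\dot\nu}{g}.$$

Finally, take $\nu_0$ large and set

$$\Psi(\nu,r)=\Phi(\nu,r)+\int_\nu^{+\infty}(v_1+2u+v_2+v_3).$$

Then (4) holds with $G=\underline g$ over the bands and $G=g$ over the graphs. ■

We return to the setting of Theorem 1. The set $K=\{x:|x|\le R,\ f(x)\le R\}$ is compact and subanalytic, and both $f$ and $P$ are bounded on it. Only the restrictions of $f$ and $P$ to the ball of radius $R+1$ matter below, so $m$ is subanalytic on $K\times\mathbf R$.

**Lemma 5.** (i) *Along every arc $(x(t),\eta(t))$ in $K\times\mathbf R$ on which $m$ is finite, we have, for all but finitely many $t$,*

$$\Big|\frac d{dt}f(x)+\eta\,\frac d{dt}P(x)\Big|\le m(x,\eta)\,|\dot x|. \tag{5}$$

(ii) *There are a finite set $\Pi\subset\mathbf R$ and a rational $\beta>0$ such that, for $\eta$ large enough,*

$$x\in K,\quad m(x,\eta)\le b\qquad\Longrightarrow\qquad\operatorname{dist}(P(x),\Pi)\le2\eta^{-1-2\beta}.$$

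*Proof.* We have $L(x',\eta')=L(x',\eta)+(\eta'-\eta)P(x')$, and $P$ is continuous. So, if $w$ is a Fréchet subgradient of $L(\cdot,\eta)$ at $x$, then $(w,P(x))$ is a Fréchet subgradient of $L$ at $(x,\eta)$. The same follows for limiting subgradients. An arc lies piecewise in the manifolds given by (T4) for $L$. Hence $\frac d{dt}L=\langle w,\dot x\rangle+P(x)\dot\eta$ for every $w\in\partial_xL(x,\eta)$, except at finitely many points. This proves (i).

Let $W_\eta=\{x\in K:m(x,\eta)\le b\}$. We may suppose that it is nonempty for large $\eta$. Along arcs with $x\in W_\eta$ and $\eta>0$, inequality (5) gives

$$\eta\,\Big|\frac d{dt}P(x)\Big|\le\Big|\frac d{dt}f(x)\Big|+b\,|\dot x|. \tag{6}$$

For $t\in P(W_\eta)$, select $x(\eta,t)\in W_\eta$ with $P(x(\eta,t))=t$. Integrating (6) in $t$ and using (T1), we see that $P(W_\eta)$ has measure $O(1/\eta)$. By (T2), for large $\eta$ this set is a finite union of points and intervals whose endpoints are bounded definable functions of $\eta$. Let $\Pi$ be the set of limits of these functions. Then

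$$\delta(\eta):=\sup_{x\in W_\eta}\operatorname{dist}(P(x),\Pi)\to0.$$

Now take a subanalytic selection $x(\eta)\in W_\eta$ with $\operatorname{dist}(P(x(\eta)),\Pi)\ge\delta(\eta)/2$. By (6) and (T1), there is a rational $\beta>0$ such that $|\frac d{d\eta}P(x(\eta))|\le\eta^{-2-2\beta}$ for large $\eta$. The limit of $P(x(\eta))$ belongs to $\Pi$, so integration gives $\delta(\eta)\le2\eta^{-1-2\beta}$. ■

The next step is to construct a contact family that contains an interpolation of the iterates. Write $F(x,\nu)=\nu^{-e}L(x,\nu)$. Fix $\eta_0\ge\max\{1,\,c(\max_KP+3R)\}$ such that Lemma 5(ii) holds for $\eta\ge\eta_0$. Let $Z$ be the set of points $z=(x,\eta,\nu,s,\sigma)$ satisfying

$$x\in K,\qquad 0\le s\le3R,\qquad|\sigma|\le a,\qquad s+P(x)>0,$$

$$\eta\ge\eta_0,\qquad m(x,\eta)\le b\,\eta^es,\qquad0\le\nu-\eta\le c\,(P(x)+s).$$

Note that $\eta\le\nu\le2\eta$ on $Z$. Define

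$$r(z)=F(x,\nu)+\sigma s^2,\qquad p(z)=\partial_\nu F(x,\nu),\qquad g_0(z)=s+\nu^{-1-\beta}P(x).$$

**Lemma 6.** *The set $Z$, with the functions $\nu,r,p,g_0$, is a contact family.*

*Proof.* Put $q=\eta^{1+\beta}\operatorname{dist}(P(x),\Pi)$ if $\eta^es\le1$, and $q=0$ otherwise. Lemma 5(ii) gives $0\le q\le2\eta^{-\beta}$. Hence the subanalytic map

$$\zeta=(x,\ P(x),\ s,\ \sigma,\ q,\ \eta^{-\beta})$$

is bounded. Below, $C$ denotes constants independent of the arc, and finitely many points of the arc are disregarded. Along an arc in $Z$,

$$\dot r-p\dot\nu=\nu^{-e}\Big(\frac d{dt}f(x)+\eta\frac d{dt}P(x)\Big)+\frac d{dt}(\sigma s^2)+\nu^{-e}(\nu-\eta)\frac d{dt}P(x).$$

The first term has modulus at most $bs|\dot x|$, by (5). The second has modulus at most $Cs|\dot\zeta|$. For the third, split the arc into finitely many pieces according to whether $\eta^es>1$.

If $\eta^es>1$, then $\nu^{-e}<s$. Since $\nu-\eta$ is bounded, the third term has modulus at most $Cs|\dot\zeta|$.

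If $\eta^es\le1$, we use that $\operatorname{dist}(\cdot,\Pi)$ is piecewise affine with slopes $\pm1$. This gives

$$\Big|\frac d{dt}P(x)\Big|=\Big|\frac d{dt}\big(q\,\eta^{-1-\beta}\big)\Big|\le\eta^{-1-\beta}\Big(|\dot q|+2(1+\beta)\eta^{-1-\beta}|\dot\eta|\Big)\le C\nu^{-1-\beta}|\dot\zeta|.$$

As $\nu-\eta\le c(P(x)+s)$, the third term has modulus at most $Cg_0|\dot\zeta|$.

Thus (2) holds after multiplying $\zeta$ by a constant. ■

**Proof of Theorem 1.** By Lemmas 3 and 6, inequality (3) holds for $g_0$ and $u(\nu)=\nu^{-1-\alpha}$, with some rational $\alpha\in(0,\beta]$. Define

$$g(z)=s+u(\nu)P(x).$$

Since $g\ge g_0$, both (2) and (3) remain true for $g$, with the same function $u$. Let $\nu_0$ and $\Psi$ be given by Proposition 4 for this new family. Put

$$\varepsilon=\min\{1,a/(16c)\},\qquad C_1=1+3aR.$$

Choose $\nu_*\ge\max\{\nu_0,\eta_0\}$ so that (3) holds for $\nu\ge\nu_*$, and so that $2c\,u(\nu_*)\le\varepsilon$ and $4C_1u(\nu_*)\le\varepsilon$.

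We first claim that, for $z\in Z$ with $\nu\ge\nu_*$,

$$u(\nu)P(x)>\varepsilon s\qquad\Longrightarrow\qquad g(z)\le\frac5\varepsilon\,\underline g(\nu,r). \tag{7}$$

Let $z'=(x',\eta',\nu,s',\sigma')\in Z$ have the same values $(\nu,r)$, and write $g=g(z)$ and $g'=g(z')$. For both values of $e$ we have the identity $P=\nu^e\partial_\nu F+eF$. Moreover, $|F(x,\nu)-F(x',\nu)|\le a(s^2+s'^2)$. Therefore (3) gives

$$|P(x)-P(x')|\le\nu u\,(g+g')+a(s^2+s'^2)\le C_1(g+g').$$

If $uP(x)>\varepsilon s$, it follows that

$$g\le\frac2\varepsilon\,uP(x)\le\frac2\varepsilon\big(g'+C_1u\,(g+g')\big)\le\frac2\varepsilon\,g'+\frac12(g+g').$$

Hence $g\le5g'/\varepsilon$, which proves (7).

Now consider a sequence as in the statement, and put $r_k=F(x^k,\nu_k)+\frac a2s_k^2$. We show that, whenever $\nu_k\ge\nu_*$,

$$\Psi(\nu_{k+1},r_{k+1})\le\Psi(\nu_k,r_k)-\frac a8S_k+C_2\int_{\nu_k}^{\nu_{k+1}}u,\qquad C_2=\frac{5+ac/4}{\varepsilon}. \tag{8}$$

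If $S_k=P(x^k)=0$, then $\nu_{k+1}=\nu_k$ and $r_{k+1}=r_k$, so (8) holds. Otherwise, consider for $t\in[0,1]$ the point with coordinates

$$x=x^k,\quad\eta=\nu_k,\quad\nu=\nu_k+t\Delta_k,\quad s=S_k,\quad\sigma=\frac a2\cdot\frac{(1-t)s_k^2-t\,s_{k+1}^2}{S_k^2},$$

where $\sigma=0$ if $S_k=0$. By (H2) and (H3), this is a continuous arc in $Z$. Along it,

$$\dot\nu=\Delta_k,\qquad\dot r-p\dot\nu=-\frac a2S_k^2,\qquad r(0)=r_k.$$

Also, (H1) gives $r(1)=F(x^k,\nu_{k+1})-\frac a2s_{k+1}^2\ge r_{k+1}$. At each $t$ where (4) holds, there are two cases.

*Case 1: $uP(x^k)\le\varepsilon S_k$.* Then $G\le g\le2S_k$. By (H3) and $u\le\varepsilon$, we have $u\Delta_k\le2c\varepsilon S_k$. Hence $ug\Delta_k\le\frac a4S_k^2$, and (4) gives

$$\frac d{dt}\Psi\le-\frac{aS_k^2}{4G}\le-\frac a8S_k.$$

*Case 2: $uP(x^k)>\varepsilon S_k$.* Then (4) and (7) give $\frac d{dt}\Psi\le\frac5\varepsilon u\Delta_k$. On the other hand, (H3) yields

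$$\varepsilon S_k\le cu(\Delta_k+S_k)\le cu\Delta_k+\frac\varepsilon2S_k,$$

so that $S_k\le\frac{2c}\varepsilon u\Delta_k$.

In both cases $\frac d{dt}\Psi\le-\frac a8S_k+C_2u\Delta_k$. Integrating over $[0,1]$, and using the monotonicity of $\Psi$ in $r$, we obtain (8). Since $(\nu_k)$ is nondecreasing, summation gives

$$\sum_{k\,:\,\nu_k\ge\nu_*}s_k\le\Lambda:=\frac8a\Big(\sup\Psi-\inf\Psi+C_2\int_{\nu_*}^{+\infty}u\Big).$$

This proves the first assertion and (i). In case (ii), either $(\nu_k)$ is unbounded and (i) applies, or it is bounded and $\kappa\sum s_k\le\sup_k\nu_k$ by (1). ■

## 3. Further results for proximal steps

Assume that $P$ is $l$-Lipschitz and that $f$ is bounded from below. Given $x^0\in\operatorname{dom}f$, $\nu_0>0$, $\lambda>0$ and $\kappa\ge0$, consider

$$(\mathbf{A1})\qquad\tilde\nu_k=\nu_{k-1}+\lambda P(x^{k-1}),$$

$$(\mathbf{A2})\qquad x^k\in\operatorname{Argmin}\Big\{L(x,\tilde\nu_k)+\frac1{2\lambda}|x-x^{k-1}|^2\Big\},$$

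$$(\mathbf{A3})\qquad\nu_k=\nu_{k-1}+\lambda P(x^k)+\kappa|x^k-x^{k-1}|.$$

For $\kappa=0$, this is the prediction-correction scheme of [14] written for the Lagrangian $L$, with one penalization function and no auxiliary linear constraint.

**Theorem 7.** *In addition, let $f$ and $P$ be tame, let $f$ be finite at some point of $\mathcal F=\{P=0\}$, and let $2\lambda l(\lambda l+\kappa)<1$. Suppose that the sequence $(x^k)$ generated by* (A1)–(A3) *is bounded.*

(i) *If $\kappa>0$, then $(x^k)$ has finite length. If $\kappa=0$, the same holds provided $\sup_k\nu_k$ exceeds a finite threshold depending only on $f,P,\lambda$ and $\sup_k|x^k|$.*

(ii) *Every cluster point $x^\infty$ belongs to $\mathcal F$ and satisfies*

$$f(x^\infty)\le f(z)+\frac1{2\lambda}|z-x^\infty|^2\qquad\text{for all }z\in\mathcal F.$$

*In particular $0\in\partial(f+\delta_{\mathcal F})(x^\infty)$, and $x^\infty$ solves $(\mathcal P)$ if $f$ and $\mathcal F$ are convex.*

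(iii) *Suppose that $(x^k)$ has finite length and that $f$ is Lipschitz near its limit. If $\operatorname{dist}(0,\partial P(x))$ is bounded away from $0$ for $x\notin\mathcal F$ near the limit, then $(\nu_k)$ is bounded.*

*Proof.* We have $|\nu_k-\tilde\nu_k|\le(\lambda l+\kappa)s_k$. Comparing $x^k$ with $x^{k-1}$ in (A2) gives

$$L(x^k,\nu_k)-L(x^{k-1},\nu_k)\le-\frac{s_k^2}{2\lambda}+(\nu_k-\tilde\nu_k)\big(P(x^k)-P(x^{k-1})\big).$$

Thus (H1) holds with $e=0$ and $a=\frac1{2\lambda}-l(\lambda l+\kappa)>0$. Next, $(x^{k-1}-x^k)/\lambda\in\partial_xL(x^k,\tilde\nu_k)$. The sum rule for the Lipschitz perturbation $(\tilde\nu_k-\nu_k)P$ yields (H2) with $b=\frac1\lambda+l(\lambda l+\kappa)$. Condition (H3) follows from $\Delta_k\ge0$ and $|\Delta_k-\lambda P(x^k)|\le(\lambda l+\kappa)s_{k+1}$.

For $z\in\mathcal F$, step (A2) also gives

$$f(x^k)+\tilde\nu_kP(x^k)\le f(z)+\frac1{2\lambda}|z-x^{k-1}|^2. \tag{9}$$

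This bounds $f(x^k)$ for $k\ge1$, so Theorem 1 applies from that index on. If $(\nu_k)$ is bounded and $\kappa>0$, finite length follows directly from (A3). This proves (i).

If $(\nu_k)$ is unbounded, then $s_k\to0$ by (i), and $P(x^k)\to0$ by (9). If it is bounded, then $\sum P(x^k)<+\infty$ by (A3), and summing

$$L(x^k,\nu_k)+as_k^2\le L(x^{k-1},\nu_{k-1})+\Delta_{k-1}P(x^{k-1})$$

shows that $s_k\to0$. In both cases (ii) follows from (9) by lower-semicontinuity.

For (iii), suppose that $\nu_k\to+\infty$. Then (H2) and the sum rule give $\operatorname{dist}(0,\partial P(x^k))\to0$. Hence $P(x^k)=0$ for large $k$, and (A3) shows that $(\nu_k)$ is bounded, a contradiction. ■

The next example shows that monotonicity of the multiplier cannot replace (H3), even for exact proximal steps.

**Proposition 8.** *There exist tame data on $\mathbf R^3$, with $\operatorname{dom}f$ compact and $(\mathcal P)$ solvable, a nondecreasing sequence $\nu_k\to+\infty$, and points*

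$$x^k\in\operatorname{Argmin}\Big\{L(x,\nu_k)+\frac12|x-x^{k-1}|^2\Big\}$$

*whose cluster points form a circle.*

*Proof.* On the cylinder of points $x=(\cos\theta,\sin\theta,y)$, $0\le y\le1$, define

$$V(\theta,y)=\varepsilon\,y^8\,\frac{\sin(\theta-2y)}{1-\cos y\,\cos(\theta-2y)},\qquad V(\theta,0)=0.$$

The denominator is at least $y^2/3$. So, for small $\varepsilon>0$, the function $V$ is $C^1$ and both partial derivatives have modulus at most $y^4/100$. For $y>0$, the derivative $\partial_\theta V$ has the sign of $\cos(\theta-2y)-\cos y$. It is therefore negative when $\theta\notin[y,3y]+2\pi\mathbf Z$.

Let $f=V-y$ on the cylinder and $f=+\infty$ elsewhere, and let $P=y^2/2$. These functions are tame, and the solutions of $(\mathcal P)$ form the circle $y=0$. Put

$$J_\nu=[0.5/\nu,\,4/\nu]+2\pi\mathbf Z.$$

Start from $\theta^0=\pi$, $y^0=0$ and $\nu_1=100$. Set $\nu_{k+1}=10\nu_k$ if $\theta^k\in J_{\nu_k}$, and $\nu_{k+1}=\nu_k$ otherwise.

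The $y$-derivative of the proximal objective is negative at $y=0$ and positive at $y=1$. Hence

$$(1+\nu_k)y^k=1+y^{k-1}-\partial_yV(\theta^k,y^k),$$

and induction gives $0.9\le\nu_ky^k\le1.1$. Choose the angles so that $d_k=\theta^k-\theta^{k-1}\in(-\pi,\pi]$. Comparison with the point $(\theta^{k-1},y^k)$ gives $1-\cos d_k\le|d_k|(y^k)^4/100$, whence $|d_k|\le0.1/\nu_k$. Optimality in $\theta$ gives $\sin d_k=-\partial_\theta V(\theta^k,y^k)$. By compactness, whenever $\theta^k\notin J_{\nu_k}$, the increment $d_k$ is at least a positive number depending only on $\nu_k$.

Just after the multiplier has been raised to a value $\nu$, the angle lies in $[5/\nu,40/\nu]+2\pi j$ for some integer $j$. One step cannot take it back into $J_\nu$, so it increases. It keeps increasing until it enters the next component of $J_\nu$, which is too wide to be jumped over. The initial stage ends in the same way. Thus there are infinitely many stages, and each stage after the first takes the angle around the circle. Since $d_k\to0$ and $y^k\to0$, the cluster set is the whole circle $y=0$. ■

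**Remark 9.** Theorem 1 does not extend to one multiplier per constraint. Take $f=\delta_{\{0,1\}}$ on $\mathbf R$, with the incompatible constraints $|x|=0$ and $|x-1|=0$, and use exact proximal steps. While the iterate rests at one of the two points, only the multiplier of the violated constraint grows. This eventually forces a jump to the other point, so the sequence never converges.

**Remark 10.** There is no general rate of the form $O(k^{-\delta})$ in Theorem 7, even for semialgebraic data. Take $f(y,z)=-y+y^3z^4/6$ on $[0,1]^2$, with $f=+\infty$ elsewhere, and $P=\frac12\min\{y^2,1\}$. Let $\lambda=\frac12$, $\kappa=0$, $\nu_0=2$ and $x^0=(0,1)$. The minimizers in (A2) are interior, and they satisfy

$$\tfrac12\le(2+\tilde\nu_k)y^k\le3,\qquad z^{k-1}=z^k+\tfrac13(y^kz^k)^3.$$

Writing $\asymp$ for comparability up to constants, we get $\nu_k-\nu_{k-1}\asymp\nu_k^{-2}$, hence $\nu_k^3\asymp k$. Then $(z^k)^{-2}-(z^{k-1})^{-2}\asymp(y^k)^3\asymp1/k$, and so $z^k\asymp(\log k)^{-1/2}$.

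## 4. Nonlinear programming without qualification conditions

Let $h:\mathbf R^n\to\mathbf R$ and $A:\mathbf R^n\to\mathbf R^N$ be real-analytic. Let $Q\subset\mathbf R^n$ and $\mathcal C\subset\mathbf R^N$ be nonempty, closed, convex and semialgebraic, with $Q$ compact. Consider

$$\min\{h(x)\ :\ x\in Q,\ A(x)\in\mathcal C\},$$

and put $f=h+\delta_Q$ and $P=d_{\mathcal C}\circ A$. Let $M_0$ be a Lipschitz constant of $\nabla h$ and $A'$ on $Q$, and take $M>M_0$. Define the models

$$\hat f(y,x)=h(x)+\langle\nabla h(x),y-x\rangle+\frac M2|y-x|^2+\delta_Q(y),$$

$$\hat P(y,x)=d_{\mathcal C}\big(A(x)+A'(x)(y-x)\big)+\frac M2|y-x|^2.$$

Starting from $x^0\in Q$ and $\nu_1>0$, solve the strongly convex problem

$$x^k=\operatorname{Argmin}_y\big\{\hat f(y,x^{k-1})+\nu_k\hat P(y,x^{k-1})\big\} \tag{10}$$

and update the multiplier by (1). Subproblems of this type are used by the exact penalty methods of [6], whose convergence is proved there under a qualification condition. As in that paper, we apply the descent argument to the models.

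**Theorem 11.** *For all $\gamma,\kappa>0$, the sequence $(x^k)$ generated by* (10) *and* (1) *has finite length. Its limit $x^\infty$ has the following properties.*

(i) *If $(\nu_k)$ is bounded, then $A(x^\infty)\in\mathcal C$ and*

$$0\in\nabla h(x^\infty)+A'(x^\infty)^*N_{\mathcal C}(A(x^\infty))+N_Q(x^\infty).$$

(ii) *If $(\nu_k)$ is unbounded, there is a unit vector $\xi\in\partial d_{\mathcal C}(A(x^\infty))$ such that $0\in A'(x^\infty)^*\xi+N_Q(x^\infty)$.*

In case (ii), the limit is either an infeasible stationary point of the violation or a feasible point where Robinson's qualification condition fails. So the multiplier stays bounded whenever the limit is feasible and qualified.

*Proof.* Put $\hat L=\hat f+\nu\hat P$ and $z^k=(x^k,x^{k-1})$, so that $|z^k-z^{k-1}|^2=s_k^2+s_{k-1}^2$. The functions $\hat f$ and $\hat P$ are tame, and the sequences $(z^k)$ and $(\hat f(z^k))$ are bounded. We check (H1)–(H3) for these data, with $e=1$ and $k\ge2$.

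Strong convexity and Taylor's formula give

$$\hat L(z^k,\nu_k)+\frac{M}2\nu_ks_k^2\le L(x^{k-1},\nu_k)\le\hat L(z^{k-1},\nu_k)-\frac{M-M_0}2\nu_ks_{k-1}^2,$$

which implies (H1).

Write $d^k=x^k-x^{k-1}$ and $w^k=A(x^{k-1})+A'(x^{k-1})d^k$. By optimality in (10), there are $\xi^k\in\partial d_{\mathcal C}(w^k)$ and $n^k\in N_Q(x^k)$ with

$$\nabla h(x^{k-1})+\nu_kA'(x^{k-1})^*\xi^k+M(1+\nu_k)d^k+n^k=0. \tag{11}$$

Replace $d_{\mathcal C}$ and $\delta_Q$ by their supporting affine functions with slopes $\xi^k$ and $n^k$. This gives a smooth minorant of $\hat L(\cdot,\nu_k)$ that touches it at $z^k$. At that point its gradient in $y$ is zero, by (11), and its gradient in $x$ is

$$\nabla^2h(x^{k-1})d^k+\nu_k\big(A''(x^{k-1})d^k\big)^*\xi^k-M(1+\nu_k)d^k.$$

Since $|\xi^k|\le1$ and $\nu_k\ge\nu_1$, this vector is $O(\nu_ks_k)$. Thus (H2) holds. Condition (H3) follows from (1) and $|\hat P(z^k)-P(x^k)|\le Ms_k^2$.

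If $(\nu_k)$ is unbounded, Theorem 1(i) gives finite length. If it is bounded, (1) gives $\sum s_k<+\infty$ and $\sum P(x^k)<+\infty$. In the latter case $x^\infty$ is feasible, and (i) follows by passing to the limit in (11) along a subsequence.

Suppose now that $\nu_k\to+\infty$. Then $w^k\notin\mathcal C$ for infinitely many $k$. Otherwise we would have $P(x^k)\le\frac{M_0}2s_k^2$ for large $k$, and (1) would keep $(\nu_k)$ bounded. For these indices $|\xi^k|=1$. Dividing (11) by $\nu_k$ and passing to a subsequence proves (ii). ■

## 5. Splitting for two nonsmooth nonconvex functions

Let $\varphi:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ and $\chi:\mathbf R^N\to\mathbf R\cup\{+\infty\}$ be proper, tame and bounded from below. Assume that each has a closed domain and is continuous on it. Let $A$ be any $N\times n$ matrix, and consider

$$\min\{\varphi(x)+\chi(Ax)\}.$$

For example, $\varphi(x)=\sum_i|x_i|^{1/2}$, with $\chi$ the indicator function of a translated orthant, gives a nonconvex model for sparse solutions of linear inequalities. The $\ell^1$ version of that problem is treated in [14].

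Put $z=(x,y)$, $f(z)=\varphi(x)+\chi(y)$ and $P(z)=\frac12|Ax-y|^2$. Fix $\gamma,\kappa,\nu_1>0$, a step size $\lambda>0$ with $\lambda(1+\|A\|^2)<1$, and $z^0\in\operatorname{dom}f$. With $\lambda_k=\lambda/\nu_k$, iterate

$$\left\{\begin{array}{rcl}
\mu^k&=&\nu_k(Ax^{k-1}-y^{k-1}),\\
x^k&\in&\operatorname{prox}_{\lambda_k\varphi}(x^{k-1}-\lambda_kA^*\mu^k),\\
y^k&\in&\operatorname{prox}_{\lambda_k\chi}(y^{k-1}+\lambda_k\mu^k),\\
\nu_{k+1}&=&\nu_k+\gamma P(z^k)+\kappa|z^k-z^{k-1}|.
\end{array}\right. \tag{12}$$

The two proximal steps are independent, and no linear system is solved. Because the penalization is quadratic, one should expect the multiplier to diverge here.

**Theorem 12.** *Suppose that the sequence $(z^k)$ generated by* (12) *is bounded, which is the case if $\operatorname{dom}\varphi$ is bounded. Then it has finite length, and its limit $(x^\infty,y^\infty)$ satisfies at least one of the following:*

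(i) *$Ax^\infty=y^\infty$ and $0\in\partial\varphi(x^\infty)+A^*\partial\chi(Ax^\infty)$;*

(ii) *there is a unit vector $\xi\in\partial^\infty\chi(y^\infty)$ with $-A^*\xi\in\partial^\infty\varphi(x^\infty)$.*

*In particular,* (i) *holds if $\chi$ is Lipschitz near $y^\infty$.*

*Proof.* The primal step is a forward-backward step for $f+\nu_kP$ with step size $\lambda/\nu_k$. The gradient of $P$ is $M$-Lipschitz, with $M=1+\|A\|^2$. The descent lemma and the optimality condition therefore give (H1) and (H2), with $e=1$, $a=\frac12(\frac1\lambda-M)$ and $b=\frac1\lambda+M$.

By (H1) and the monotonicity of $(\nu_k)$, the quantity $P(z^k)+(f(z^k)-\inf f)/\nu_k$ is nonincreasing. So $(Ax^k-y^k)$ is bounded, and $(z^k)$ is bounded whenever $\operatorname{dom}\varphi$ is. The function $f$ is bounded on bounded subsets of its domain. Hence Theorem 1(ii) gives $\sum s_k<+\infty$, where $s_k=|z^k-z^{k-1}|$.

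The increments of the multiplier are bounded, so $\sum1/\nu_k=+\infty$. It follows that $\nu_ks_k\to0$ along a subsequence. The optimality conditions in (12) read

$$-A^*\mu^k-\frac{\nu_k}\lambda(x^k-x^{k-1})\in\partial\varphi(x^k),\qquad\mu^k-\frac{\nu_k}\lambda(y^k-y^{k-1})\in\partial\chi(y^k). \tag{13}$$

Moreover, $\varphi(x^k)\to\varphi(x^\infty)$ and $\chi(y^k)\to\chi(y^\infty)$. After passing to a further subsequence, either $\mu^k$ converges or $|\mu^k|\to+\infty$.

In the first case $Ax^\infty=y^\infty$. This follows from the first line of (12) if $\nu_k\to+\infty$, and from $\sum P(z^k)<+\infty$ if $(\nu_k)$ is bounded. Passing to the limit in (13) then gives (i).

In the second case, dividing (13) by $|\mu^k|$ and extracting a limit gives (ii). This cannot happen if $\chi$ is Lipschitz near $y^\infty$, because then $\partial^\infty\chi(y^\infty)=\{0\}$. ■
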